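\documentclass[review]{elsarticle}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}

\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\R}{{\mathbb R}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{frontmatter}

\title{On the sharp worst-case threshold for noise-induced synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far the condition of Russo and Shorten for synchronization through a noise-diffusion layer can be relaxed. The setting is theirs: identical one-sided Lipschitz (QUAD) nodes, two fixed undirected graphs and one Brownian motion. Their condition shows that noise helps when the Laplacian eigenratio of the noise layer is below $\sqrt2$. We first give a condition, in the same three parameters, that raises this value to $3+2\sqrt2$. Our main result is a converse: no larger open set of those parameters guarantees synchronization. The counterexamples have unweighted graphs and smooth, autonomous, globally Lipschitz nodes of large dimension. From suitable initial conditions, they diverge with probability arbitrarily close to one, at a rate arbitrarily close to our upper bound. We also show that the eigenratio matters when noise is the only coupling. On Hamming layers with a large alphabet and eigenratio at least $60$, there are smooth time-varying QUAD nodes that {\em no} noise intensity synchronizes.
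\end{abstract}

\end{frontmatter}

\section{Introduction}

Multiplicative It\^o noise can stabilize an unstable system \cite{Kha,Mao}, and so it is a possible tool for coordinating a network. Russo and Shorten \cite{RS} proposed adding to the communication graph a second graph, the {\em noise-diffusion layer}, over which state differences are multiplied by a common white noise. Their Theorem 3 states that the network synchronizes almost surely if
\begin{equation}\label{eqn:RS}
(\sigma^\ast)^2\left((\lambda_2^\ast)^2-\tfrac12(\lambda_N^\ast)^2\right)>K_f-\sigma\lambda_2 .
\end{equation}
Here $K_f$ is a one-sided Lipschitz constant of the nodes, $\sigma$ and $\lambda_i$ are the strength and Laplacian eigenvalues of the communication layer, and starred quantities refer to the noise layer. The left side is positive only if the {\em eigenratio} $\lambda_N^\ast/\lambda_2^\ast$ is below $\sqrt2$. This severely restricts the design of the layer, and it is not apparent whether the restriction belongs to the problem or to the proof.

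Further sufficient conditions have since been obtained for state-dependent noise \cite{RS18,RWS}, for pinning control \cite{BRB}, and for combined intrinsic and coupling noise \cite{AS}. Necessary and sufficient conditions for {\em local} pinning controllability follow from the stochastic master stability function \cite{DD}. For integrator nodes, \cite{LWZ} bounds the almost sure rate by an optimization over the unit sphere, and gives two-sided estimates when noise and communication share one graph. To our knowledge, the best possible global condition for the two-layer model has not been identified.

In this paper we identify it. We first replace (\ref{eqn:RS}) by a condition under which noise helps for every eigenratio below $3+2\sqrt2\approx5.83$. This step is an elementary sharpening of the usual Lyapunov estimate. Our main contribution is a family of networks, inside the model of \cite{RS}, showing that no further improvement is possible in terms of $K_f-\sigma\lambda_2$, $\sigma^\ast\lambda_2^\ast$ and $\sigma^\ast\lambda_N^\ast$.

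The difficulty is the following. For eigenratios above $3$, the estimate is tight only if the error is held, without dissipation, at a particular mixture of the slowest and fastest modes of the noise layer. Neither part of the drift appears able to do this. Once the term $K_fx$ is removed, identical nodes cannot increase the distance across any link, and an undirected coupling has no rotational part. We show that the two parts together can do it. We place the node states in nearly orthogonal planes, so that a single vector field can treat different nodes differently. Some nodes of small amplitude then steer the others through the communication layer.

Next, we remove the communication layer. For eigenratios below $3+2\sqrt2$, strong enough noise synchronizes any QUAD nodes. We show that this statement is false at eigenratio $60$, by constructing time-varying nodes that defeat every noise intensity.

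Both growth mechanisms have counterparts in portfolio theory, which guided the constructions: excess growth from rebalancing \cite{FS}, and rebalancing under transaction costs \cite{TKA}. Our vector fields come from Kirszbraun's theorem \cite{Kir}, through the link between monotone and nonexpansive maps due to Minty \cite{Min}. Kirszbraun's theorem is also used in \cite{Comp}, to build a counterexample for deterministic discrete-time networks.

Sections \ref{sec:prel} and \ref{sec:problem} give the tools and the model. Section \ref{sec:suff} proves the sufficient condition, Section \ref{sec:sharp} proves its optimality, and Section \ref{sec:remarks} comments on both. Networks coupled only through noise are treated in Section \ref{sec:only}. Two lemmas are proved in the Appendix.

\section{Mathematical Preliminaries}\label{sec:prel}

\subsection{Notation}
We write $\abs{\cdot}$ for the Euclidean norm and its induced matrix norm, $1_N$ for the vector of ones, $\Pi_N=I_N-\frac1N1_N1_N^T$, and $Q=[0,\infty)^2$. A map $g:\R^2\to\R^2$ is called {\em homogeneous} if it is $\mathcal C^\infty$ away from the origin and $g(r\xi)=rg(\xi)$ for $r\ge0$. Such a map is globally Lipschitz. A {\em simplex} in $\R^d$ is a set $S$ of $d+1$ unit vectors with pairwise inner products $-1/d$. It satisfies
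\begin{equation}\label{eqn:simplex}
\sum_{s\in S}s=0,\qquad \sum_{s\in S}ss^T=\frac{d+1}{d}I_d .
\end{equation}

\subsection{Stochastic differential equations}
Throughout, $b$ is a scalar Brownian motion, and $\sL V$ is the drift that It\^o's formula assigns to a function $V$ of the state. We use two standard facts \cite{Mao}. First, a stochastic integral with bounded integrand is a.s. $o(t)$, and hence so is its running maximum. Second, suppose that a positive process satisfies $dv=\phi\,dt-cv\,db$ with $\phi\ge-Cv$ and $c$ constant. Then, for $s\le t$,
\begin{equation}\label{eqn:positive}
\log v(t)\ge\log v(s)-(C+c^2/2)(t-s)-c\,(b(t)-b(s)).
\end{equation}
Thus, if every coordinate of a system has this form in the open positive orthant, solutions starting there never leave it.

\subsection{Complex networks}
All layers are simple, unweighted, undirected graphs. Their Laplacian eigenvalues are $0=\lambda_1\le\lambda_2\le\dots\le\lambda_N$. Two families will serve as noise layers.

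The {\em complete split graph} has $P$ hubs, $1\le P\le N-2$, and two nodes are adjacent when at least one is a hub. Its nonzero eigenvalues are $P$ and $N$. If a vector sums to zero both over the hubs and over the other nodes, the Laplacian multiplies its hub entries by $N$ and its other entries by $P$.

The {\em Hamming graph} $H(D,q)$ has node set $\{1,\dots,q\}^D$, and two words are adjacent when they differ in exactly one letter. Its eigenvalues are $0,q,2q,\dots,Dq$, so its eigenratio is $D$. A function that depends on only $j$ letters, and sums to zero over each of them, belongs to the eigenvalue $jq$.

\subsection{QUAD vector fields}
A vector field is QUAD$(K)$ if $(x-y)^T(f(t,x)-f(t,y))\le K\abs{x-y}^2$ for all $t,x,y$. The next lemma, proved in the Appendix, lets us prescribe such a field on finitely many planar sectors.

\begin{Lemma}\label{lem:extension}
Let $U_1,\dots,U_J$ be $n\times2$ matrices with orthonormal columns and $\abs{U_i^TU_j}<1$ for $i\ne j$. Let $g_1,\dots,g_J$ be homogeneous and let $K\ge0$. Assume that, for all $i,j$ and all $\xi,\xi'\in Q$,
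\begin{equation}\label{eqn:pairs}
(U_i\xi-U_j\xi')^T\left(U_ig_i(\xi)-U_jg_j(\xi')\right)\le K\abs{U_i\xi-U_j\xi'}^2 .
\end{equation}
Then, for every $K'>K$, there is a $\mathcal C^\infty$, globally Lipschitz, QUAD$(K')$ field $f_0$ on $\R^n$ such that $f_0(0)=0$ and $f_0(U_i\xi)=U_ig_i(\xi)$ for all $i$ and all $\xi\in Q$ with $\abs\xi\ge1$.
\end{Lemma}

\section{Problem statement}\label{sec:problem}
We study the two-layer network of \cite{RS},
\begin{equation}\label{eqn:net}
dX=\left[F(t,X)-\sigma(L\otimes I_n)X\right]dt-\sigma^\ast(L^\ast\otimes I_n)X\,db,
\end{equation}
where: (i) $X$ stacks the states $x_1,\dots,x_N\in\R^n$, and $F$ stacks the vectors $f(t,x_i)$; (ii) $f$ is $\mathcal C^2$ and QUAD$(K_f)$; (iii) $L$ is the Laplacian of the communication layer, and $\sigma\ge0$; (iv) $L^\ast$ is the Laplacian of a connected noise layer, and $\sigma^\ast>0$. By (ii), solutions are global and pathwise unique \cite{Mao}. The error $e=(\Pi_N\otimes I_n)X$ is the deviation from the network average.

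\begin{Definition}[\cite{RS}]
Network (\ref{eqn:net}) achieves complete stochastic synchronization if, from every initial condition, $\limsup_{t\to\infty}\frac1t\log\abs{e(t)}<0$ a.s.
\end{Definition}

Set
$$
\kappa=K_f-\sigma\lambda_2,\qquad\alpha=\sigma^\ast\lambda_2^\ast,\qquad\beta=\sigma^\ast\lambda_N^\ast .
$$
Condition (\ref{eqn:RS}) reads $\kappa+\beta^2/2-\alpha^2<0$. We seek the largest open subset of $\{(\kappa,\alpha,\beta):0<\alpha\le\beta\}$ on which every network (\ref{eqn:net}) synchronizes. The answer involves the function
\begin{equation}\label{eqn:Gamma}
\begin{split}
\Gamma(\alpha,\beta)&=\max_{\alpha\le m\le\beta}\left\{\frac{(\alpha+\beta)m-\alpha\beta}{2}-m^2\right\}\\
&=\begin{cases}-\alpha^2/2,&\beta\le3\alpha,\\ (\alpha^2-6\alpha\beta+\beta^2)/16,&\beta\ge3\alpha .\end{cases}
\end{split}
\end{equation}
Note that $\Gamma(\alpha,\beta)<0$ if and only if $\beta/\alpha<3+2\sqrt2$.

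\section{An improved sufficient condition}\label{sec:suff}

\begin{Theorem}\label{thm:upper}
Every solution of (\ref{eqn:net}) satisfies
$$
\limsup_{t\to\infty}\frac1t\log\abs{e(t)}\le\kappa+\Gamma(\alpha,\beta)\quad a.s.
$$
In particular, complete stochastic synchronization is achieved if $\kappa+\Gamma(\alpha,\beta)<0$.
\end{Theorem}
\begin{proof}
If $e$ reaches zero, it stays there by uniqueness. Before that time, put $u=e/\abs e$, $B=\sigma^\ast(L^\ast\otimes I_n)$ and $m=u^TBu\in[\alpha,\beta]$. The blocks of $F(t,X-e)$ are all equal, so this vector is orthogonal to $e$. Hence $e^TF(t,X)\le K_f\abs e^2$, and It\^o's formula gives
$$
\sL\log\abs e\le\kappa+\tfrac12\abs{Bu}^2-m^2 .
$$
The matrix $(B-\alpha I)(\beta I-B)$ is positive semidefinite on the space of errors, so $\abs{Bu}^2\le(\alpha+\beta)m-\alpha\beta$. Therefore $\sL\log\abs e\le\kappa+\Gamma(\alpha,\beta)$. The martingale part of $\log\abs e$ is $-\int m\,db$, which is $o(t)$.
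\end{proof}

\subsection*{Example: sparse noise layers}
In \cite{RS}, ten FitzHugh--Nagumo oscillators with $K_f<3.25$ and $\sigma=0$ are synchronized through an all-to-all noise layer, which has $45$ links. The Petersen graph has $15$ links, $\lambda_2^\ast=2$ and $\lambda_N^\ast=5$. For these oscillators it violates (\ref{eqn:RS}) at every intensity, whereas Theorem \ref{thm:upper} gives synchronization for all $\sigma^\ast\ge1.3$.

For a large random $d$-regular layer, the eigenratio is with high probability at most $(d+2\sqrt{d-1})/(d-2\sqrt{d-1})+o(1)$ \cite{Fri}. This quotient is below $\sqrt2$ only for $d\ge135$. It is below $3+2\sqrt2$ for all $d\ge7$.

\section{Optimality of the condition}\label{sec:sharp}
We now state the main result.

\begin{Theorem}\label{thm:sharp}
Let $\kappa\in\R$ and $0<\alpha<\beta$, with $\beta/\alpha$ rational, and let $0<\gamma<\kappa+\Gamma(\alpha,\beta)$. There exist a network (\ref{eqn:net}) with parameters $(\kappa,\alpha,\beta)$ and a vector $X_0$ such that:
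\begin{enumerate}
\item both layers are connected;
\item $f$ is autonomous, $\mathcal C^\infty$ and globally Lipschitz, with $f(0)=0$;
\item the solution with $X(0)=rX_0$ satisfies $\liminf_{t\to\infty}\frac1t\log\abs{e(t)}\ge\gamma$ with a probability that tends to $1$ as $r\to\infty$.
\end{enumerate}
\end{Theorem}

We first obtain the rate $\Gamma$ in a four-dimensional system, and then embed that system in a network. For a unit vector $p\in Q$, define the homogeneous map
$$
g(z)=\abs z\,p-\frac{p^Tz}{\abs z}\,z .
$$
It turns $z$ towards $p$ without changing its length: $z^Tg(z)=0$ and $\abs{g(z)}\le\abs z$. For nonzero $z,z'\in Q$ with directions $u,u'$, expanding the product gives
\begin{equation}\label{eqn:monotone}
(z-z')^T(g(z)-g(z'))=-\abs z\abs{z'}\,(1-u^Tu')\,p^T(u+u')\le0 .
\end{equation}
With $B=\diag(\alpha,\beta)$ and $\xi,z\in\R^2$, consider
\begin{equation}\label{eqn:reduced}
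\begin{aligned}
d\xi&=\mu k^3(z-\xi)\,dt-B\xi\,db,\\
dz&=\left[k^3(\xi-z)+kg(z)\right]dt-\alpha z\,db,
\end{aligned}
\qquad\xi(0)=z(0)=p .
\end{equation}
One may think of $z$ as a light body of mass $\mu$, stiffly attached to $\xi$ and steered towards $p$.

\begin{Lemma}\label{lem:reduced}
For every $\varepsilon>0$ there are a rational $\nu>0$, a unit vector $p$ with positive entries and an integer $k\ge1$ with the following property. For $\mu=2\nu^2$, each of the four coordinates $v$ of (\ref{eqn:reduced}) a.s. stays positive and satisfies $\liminf_{t\to\infty}\frac1t\log v(t)\ge\Gamma(\alpha,\beta)-\varepsilon$.
\end{Lemma}
\begin{proof}
Put $B_\mu=(B+\mu\alpha I_2)/(1+\mu)$ and $\varphi(u)=\frac12\abs{B_\mu u}^2-(u^TB_\mu u)^2$. For $\mu=0$ and $\abs u=1$, $\varphi(u)$ is the expression maximized in (\ref{eqn:Gamma}), evaluated at $m=u^TBu$. We can therefore fix $p$ with positive entries, and then $\nu$, so that $\varphi(p)\ge\Gamma(\alpha,\beta)-\varepsilon/2$. Below, $C_1$, $C_2$ and the constants in $O(\cdot)$ do not depend on $k$.

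In the positive orthant, each coordinate $v$ has drift at least $-((1+\mu)k^3+k)v$. Hence the coordinates stay positive and obey (\ref{eqn:positive}). Define
$$
\eta=\xi+\mu z,\qquad u=\frac{\eta}{\abs\eta},\qquad w=\frac{z-\xi}{\abs\eta},\qquad c=\frac{\mu}{1+\mu}.
$$
Positivity gives $\abs w\le1+1/\mu$. Moreover,
\begin{equation}\label{eqn:inverse}
(1+\mu)\xi=\abs\eta(u-\mu w),\qquad(1+\mu)z=\abs\eta(u+w).
\end{equation}
Since $g$ is homogeneous and Lipschitz, (\ref{eqn:reduced}) becomes
\begin{align*}
d\eta&=\abs\eta\left[ck\,g(u)+O(k\abs w)\right]dt-\abs\eta\left[B_\mu u+O(\abs w)\right]db,\\
d(z-\xi)&=\abs\eta\left[-(1+\mu)k^3w+O(k)\right]dt+\abs\eta\,O(1)\,db .
\end{align*}

{\bf Estimate of the steering error.} Let $W=\abs w^2+\abs{u-p}^2$. This function is bounded and invariant under scaling of the state. The diffusion coefficients do not involve $k$, so the second-order terms in $\sL W$ are $O(1)$. The gradient of $\abs{u-p}^2$ with respect to $\eta$ is $-2g(u)/\abs\eta$. Thus
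$$
\sL W=-2(1+\mu)k^3\abs w^2-2ck\abs{g(u)}^2+O(1+k\abs w).
$$
As $p^Tu\ge0$, we have $\abs{g(u)}^2=1-(p^Tu)^2\ge\frac12\abs{u-p}^2$. Also, a term $O(k\abs w)$ is at most $k^3\abs w^2+O(1)$. Hence, for some $C_1>0$,
$$
\sL W\le C_1-Z,\qquad Z:=k^3\abs w^2+ck\abs{u-p}^2 .
$$
The martingale part of $W$ has a bounded integrand. It follows that a.s., uniformly in $s\in[0,t]$,
\begin{equation}\label{eqn:average}
\int_s^tZ\le C_1(t-s)+o(t).
\end{equation}

{\bf Estimate of $\sL\log\abs\eta$.} Since $u^Tg(u)=0$, It\^o's formula gives $\sL\log\abs\eta=\varphi(u)+O(k\abs w)$. Both $k\abs w$ and $\abs{u-p}$ are $O(\sqrt{Z/k})$, so
$$
\sL\log\abs\eta\ge\varphi(p)-C_2k^{-1/2}(1+Z).
$$
The martingale part again has a bounded integrand. Choose $k$ so large that $C_2(1+C_1)k^{-1/2}\le\varepsilon/2$. Then (\ref{eqn:average}) yields
$$
\liminf_{t\to\infty}\frac1t\log\abs{\eta(t)}\ge\gamma_0:=\Gamma(\alpha,\beta)-\varepsilon .
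$$

{\bf Estimate of each coordinate.} By (\ref{eqn:inverse}), if $k$ is large enough, then $Z\le2C_1$ implies $v\ge\abs\eta\min(p_1,p_2)/(2+2\mu)$ for all four coordinates $v$. Fix $\theta\in(0,1)$. By (\ref{eqn:average}), for every large $t$ there is $s\in[\theta t,t]$ with $Z(s)\le2C_1$. Applying (\ref{eqn:positive}) between $s$ and $t$ gives
$$
\liminf_{t\to\infty}\frac1t\log v(t)\ge\min(\gamma_0,\theta\gamma_0)-C(k)(1-\theta),
$$
where $C(k)$ does not depend on $\theta$. Let $\theta\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $\varepsilon=(\kappa+\Gamma(\alpha,\beta)-\gamma)/2$ and take $\nu,p,k$ from Lemma \ref{lem:reduced}. Choose $\delta\in(0,1)$ with $k\delta/(1-\delta)<\varepsilon$.

{\bf A symmetric coupling.} Let $J_1=J_2=J_3=I_2$ and $J_4=\diag(1,-1)$. Split the solution of (\ref{eqn:reduced}) into four planar vectors,
$$
y_1=(\xi_1,0)^T,\quad y_2=(0,\xi_2)^T,\quad y_3=\nu z,\quad y_4=\nu J_4z .
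$$
Put $g_1=g_2=0$ and $g_3=g_4=kg$. Put $c_2=\beta$ and $c_1=c_3=c_4=\alpha$. Finally, let $M=k^3(m_+m_+^T+m_-m_-^T)$, where
$$
m_+=(-\nu,-\nu,1,0)^T,\qquad m_-=(-\nu,\nu,0,1)^T .
$$
We have $\sum_jm_{+,j}y_j=\nu(z-\xi)$ and $\sum_jm_{-,j}y_j=\nu J_4(z-\xi)$. Since $\mu=2\nu^2$, system (\ref{eqn:reduced}) reads
\begin{equation}\label{eqn:four}
dy_i=\Big[J_ig_i(J_iy_i)-\sum_{j=1}^4M_{ij}y_j\Big]dt-c_iy_i\,db,\qquad J_iy_i\in Q .
\end{equation}
This is a network of four {\em different} nodes with a signed coupling. It remains to make the nodes identical and to turn the couplings into graph Laplacians.

{\bf Nearly orthogonal directions.} For large $d$ there are disjoint simplices $S_1,\dots,S_4$ in $\R^d$ such that $s^Ts'$ is rational and $\abs{s^Ts'}<\delta$ for all distinct $s,s'$ in their union. Indeed, identify $\R^d$ with $1_{d+1}^\perp$, and rotate the simplex formed by the normalized columns of $\Pi_{d+1}$ by four independent uniform rotations. Two vectors from different copies violate the inequality with probability at most $2\exp(-d\delta^2/2)$ \cite{Ball}. There are $6(d+1)^2$ such pairs, so suitable rotations exist when $d>1/\delta$ is large. By the Cayley transform, they can be approximated by rational orthogonal matrices fixing $1_{d+1}$. This makes all inner products rational.

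{\bf Node dynamics.} Let $n=2d$. For $s\in S_i$, define $U_s\zeta=(J_i\zeta)\otimes s$ and attach the map $g_i$ to $U_s$. For equal indices, the left side of (\ref{eqn:pairs}) is nonpositive by (\ref{eqn:monotone}). For $s\ne s'$ we have $\abs{U_s^TU_{s'}}<\delta$. Since $\zeta^Tg_i(\zeta)=0$, the left side of (\ref{eqn:pairs}) at $\zeta,\zeta'$ is then at most $2k\delta\abs\zeta\abs{\zeta'}$, while
$$
\abs{U_s\zeta-U_{s'}\zeta'}^2\ge2(1-\delta)\abs\zeta\abs{\zeta'} .
$$
So (\ref{eqn:pairs}) holds with $K=k\delta/(1-\delta)$, and Lemma \ref{lem:extension} provides a QUAD$(\varepsilon)$ field $f_0$ with
\begin{equation}\label{eqn:f0}
f_0(y\otimes s)=(J_ig_i(J_iy))\otimes s\qquad(s\in S_i,\ J_iy\in Q,\ \abs y\ge1).
\end{equation}

{\bf Communication layer.} Call the elements of $S_1\cup\dots\cup S_4$ {\em active sites}. Declare those of $S_2$ to be hubs and the others not. Add {\em idle sites}, some of them hubs, so that the fraction of hubs is exactly $\alpha/\beta$. Let $N_0$ be the number of sites. Define the $N_0\times N_0$ matrix $\hat M$ by
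$$
\hat M_{ss'}=\frac{d}{d+1}M_{ij}\,s^Ts'\qquad(s\in S_i,\ s'\in S_j),
$$
with zero rows and columns at idle sites. It is rational, and $\hat M1_{N_0}=0$ by (\ref{eqn:simplex}). It is a Gram matrix of vectors in $\R^{2d}$, so it is positive semidefinite of rank at most $2d<N_0-1$.

Choose an integer $\ell>\max\vert\hat M_{ss'}\vert$. Then choose $\sigma>0$ such that all the numbers $a_{ss'}=(\ell-\hat M_{ss'})/\sigma$, $s\ne s'$, are positive integers. Let $T$ be an integer larger than $\ell N_0/\sigma$ and than every $a_{ss'}$. Replace each site by a clique of $T$ nodes, and join the cliques of $s$ and $s'$ by an $a_{ss'}$-regular bipartite graph. The result is a connected simple graph on $N=TN_0$ nodes.

On vectors that are constant on each clique, $\sigma L$ acts as $\ell N_0\Pi_{N_0}+\hat M$. By the rank bound, the second eigenvalue of this matrix is $\ell N_0$. On the orthogonal complement, which is also invariant, the clique edges alone make every eigenvalue of $\sigma L$ at least $\sigma T>\ell N_0$. Hence $\sigma\lambda_2=\ell N_0$. We set
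$$
f(x)=f_0(x)+(\ell N_0+\kappa-\varepsilon)x,\qquad K_f=\ell N_0+\kappa .
$$
Then $f$ is QUAD$(K_f)$ and $K_f-\sigma\lambda_2=\kappa$.

{\bf Noise layer.} Take the complete split graph whose hubs are the $N\alpha/\beta$ nodes of the hub sites, and let $\sigma^\ast=\beta/N$. Then $\sigma^\ast\lambda_2^\ast=\alpha$ and $\sigma^\ast\lambda_N^\ast=\beta$.

{\bf The divergent solution.} Put $E(t)=\exp((\kappa-\varepsilon)t)$. Define $\tilde X(t)$ by giving the state $rE(t)\,y_i(t)\otimes s$ to every node of a site $s\in S_i$, and the state $0$ to every idle node. Let $X_0=\tilde X(0)/r$.

By (\ref{eqn:simplex}), these states sum to zero both over the hubs and over the other nodes. Thus $\sigma^\ast L^\ast$ multiplies the states of $S_i$ by $c_i$, and the term $\ell N_0\Pi_{N_0}$ cancels the term $\ell N_0x$ in $f$. Again by (\ref{eqn:simplex}), for $s\in S_i$,
$$
\sum_{j=1}^4\sum_{s'\in S_j}\hat M_{ss'}\,y_j\otimes s'=\Big(\sum_{j=1}^4M_{ij}y_j\Big)\otimes s .
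$$
All terms vanish at idle nodes. By (\ref{eqn:four}), (\ref{eqn:f0}) and homogeneity, $\tilde X$ therefore solves (\ref{eqn:net}) until the first time that $rE(t)\min_i\abs{y_i(t)}\le1$. By uniqueness, $e=X=\tilde X$ up to that time.

By Lemma \ref{lem:reduced}, the continuous process $E(t)\min_i\abs{y_i(t)}$ is a.s. positive and grows at an exponential rate of at least $\kappa+\Gamma(\alpha,\beta)-2\varepsilon=\gamma>0$. Its infimum over $t\ge0$ is thus a.s. positive, and it does not depend on $r$. The probability that this infimum exceeds $1/r$ tends to $1$. On that event $e=\tilde X$ for all time, which proves the claim.
\end{proof}

\section{Remarks}\label{sec:remarks}
\begin{itemize}
\item An open set of parameters that contains a point with $\kappa+\Gamma\ge0$ also contains a point covered by Theorem \ref{thm:sharp}. Hence $\{\kappa+\Gamma(\alpha,\beta)<0\}$ is the set sought in Section \ref{sec:problem}.
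\item For every rational eigenratio above $3+2\sqrt2$, we may take $-\Gamma<\kappa<0$. The network then synchronizes globally and exponentially without noise, and adding the noise layer destroys this property. Below $3+2\sqrt2$, no network with $\kappa<0$ behaves in this way.
\item Theorem \ref{thm:sharp} is a worst-case statement. The quantities $N$, $n$ and $\sigma\lambda_2$ are large, and the divergent solutions start on a particular ray. Better conditions may hold for scalar nodes, for almost all initial conditions, or when $K_f$ and $\sigma\lambda_2$ are known separately.
\end{itemize}

\section{Networks coupled only through noise}\label{sec:only}
The construction above relies on the communication layer. When $\sigma=0$, as in the oscillator example of \cite{RS}, one might expect the eigenratio to be irrelevant. Indeed, the linearization about a synchronous solution then splits into modes, and each transverse mode has exponent at most $K_f-\alpha^2/2$. Globally, this expectation is false.

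\begin{Theorem}\label{thm:only}
There is an absolute constant $q_0$ with the following property. Let $\sigma=0$, let the noise layer be $H(D,q)$ with $D\ge60$ and $q\ge q_0$, and let $K_f\in\R$. Then there exist $n$ and $X_0$ such that:
\begin{enumerate}
\item there is a $\mathcal C^\infty$ QUAD$(K_f)$ field $f(t,x)$, globally Lipschitz in $x$ on bounded time intervals, such that for {\em every} $\sigma^\ast>0$ the solution with $X(0)=rX_0$ satisfies
\begin{equation}\label{eqn:only}
\limsup_{t\to\infty}\frac1t\log\abs{e(t)}\ge K_f+10^{-6}\beta^2
\end{equation}
with a probability that tends to $1$ as $r\to\infty$;
\item for any one intensity with $K_f+10^{-6}\beta^2>0$, there is an autonomous, globally Lipschitz, $\mathcal C^\infty$ QUAD$(K_f)$ field for which the same conclusion holds with $\liminf$ in (\ref{eqn:only}).
\end{enumerate}
\end{Theorem}

For $K_f=0$, the first part gives nodes that no intensity synchronizes. For $K_f<0$, the second part gives contracting nodes, which synchronize with no coupling at all, and which the noise layer drives apart.

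The proof uses the following planar system, constructed in the Appendix. Its drift moves energy from the fast mode to the slow mode without loss, and in the other direction with efficiency at most $1/60$. In this section $g_1$ and $g_2$ denote the components of $g$.

\begin{Lemma}\label{lem:planar}
Let $A=1.5\cdot10^{-4}$ and $a=1/59$. There exist a homogeneous map $g$ and a constant $C$ such that:
\begin{enumerate}
\item on $Q$, the map $g$ is QUAD$(0)$, $\xi^Tg(\xi)\le-\frac{59}{60}A\xi_1^2$ and $g_1(\xi)\ge-A\xi_1$;
\item for every $h>0$ and every continuous function $k(t)>0$, the solution of
\begin{equation}\label{eqn:planar}
d\xi=k(t)g(\xi)\,dt-h\diag(a,1+a)\,\xi\,db,\qquad\xi(0)=(1,1)^T,
\end{equation}
a.s. stays in the interior of $Q$ and satisfies
$$
\log\abs{\xi(t)}\ge\int_0^t\left(3\cdot10^{-5}k(s)-C\abs{k(s)-h^2}\right)ds-o(t).
$$
\end{enumerate}
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:only}]
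{\bf Two modes of the layer.} Let $\{s_1,\dots,s_q\}$ be a simplex in $\R^{q-1}$, and put $\delta=1/(q-1)$ and $j=\lfloor D/60\rfloor$. Split the first $60j$ letter positions into $60$ blocks of length $j$. For a word $\omega$, let $v_l(\omega)$ be the tensor product of the vectors $s_{\omega_i}$ over the positions $i$ of block $l$. Define the isometries
$$
U_\omega\xi=\frac{\xi_1}{\sqrt{60}}\Big(\bigoplus_{l=1}^{60}v_l(\omega)\Big)\ \oplus\ \xi_2\Big(\bigotimes_{l=1}^{60}v_l(\omega)\Big).
$$
As functions of $\omega$, the two summands belong to the eigenvalues $jq$ and $60jq$ of $L^\ast$. So the configuration $x_\omega=U_\omega\xi$ has zero average, and $\sigma^\ast L^\ast$ acts on it by $\xi\mapsto h\diag(a,1+a)\xi$, where $h=59\sigma^\ast jq$. Since $D\le119j$, we have $h\ge\frac{59}{119}\beta$. In particular, $2\cdot10^{-5}h^2\ge10^{-6}\beta^2$.

{\bf Node dynamics.} We apply Lemma \ref{lem:extension} to the distinct matrices $U_\omega$, each with the map $g$ of Lemma \ref{lem:planar}. For equal indices, (\ref{eqn:pairs}) holds because $g$ is QUAD$(0)$ on $Q$.

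Suppose now that $U_\omega\ne U_{\omega'}$. Each product $v_l(\omega)^Tv_l(\omega')$ either equals $1$ or has modulus at most $\delta$, and the second case occurs at least once. Hence $U_\omega^TU_{\omega'}=\diag(\rho_1,\rho_2)$, with $-\delta\le\rho_1\le\frac{59}{60}+\delta$ and $\abs{\rho_2}\le\delta$. The left side of (\ref{eqn:pairs}) equals
$$
\xi^Tg(\xi)+\xi'^Tg(\xi')-\sum_{i=1}^2\rho_i\left(\xi_ig_i(\xi')+\xi_i'g_i(\xi)\right).
$$
If $\rho_2=0$ and $0\le\rho_1\le\frac{59}{60}$, Lemma \ref{lem:planar} bounds this by
$$
-\tfrac{59}{60}A(\xi_1^2+\xi_1'^2)+2\rho_1A\xi_1\xi_1'\le0 .
$$
For the actual values of $\rho_1$ and $\rho_2$, it is therefore at most $C'\delta\abs\xi\abs{\xi'}$, where $C'$ depends only on $g$. On the other hand, $\abs{U_\omega\xi-U_{\omega'}\xi'}^2\ge2(\frac1{60}-\delta)\abs\xi\abs{\xi'}$. Thus, for $q$ above an absolute constant, (\ref{eqn:pairs}) holds with some $K<10^{-5}$. Let $f_0$ be the resulting QUAD$(10^{-5})$ field.

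For smooth positive functions $k$ and $R$, the field
$$
f(t,x)=\left(K_f-10^{-5}k(t)\right)x+k(t)R(t)f_0\!\left(x/R(t)\right)
$$
is smooth and QUAD$(K_f)$, and it is globally Lipschitz in $x$ on bounded time intervals.

{\bf The divergent solution.} Let $\xi$ solve (\ref{eqn:planar}), and put $E(t)=\exp(K_ft-10^{-5}\int_0^tk)$. Then $x_\omega(t)=rE(t)U_\omega\xi(t)$ solves (\ref{eqn:net}) as long as $rE\abs\xi>R$. This defines $X_0$. By Lemma \ref{lem:planar},
\begin{equation}\label{eqn:growth}
\log\left(E(t)\abs{\xi(t)}\right)\ge K_ft+\int_0^t\left(2\cdot10^{-5}k-C\abs{k-h^2}\right)ds-o(t).
\end{equation}
As in the proof of Theorem \ref{thm:sharp}, it suffices to show that $E\abs\xi/R\to\infty$ a.s. and that $E\abs\xi$ has the stated growth rate. For the second part, both facts follow from (\ref{eqn:growth}) with $k\equiv h^2$ and $R\equiv1$.

For the first part, list the positive rationals so that each occurs infinitely often. Let $k$ take these values in turn, with smooth transitions. Hold the $i$-th value $\varrho_i$ until a time $t_i\ge i$ at which $\int_0^{t_i}\abs{k-\varrho_i}\le t_i/i$. Then, for every $h>0$,
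$$
\liminf_{t\to\infty}\frac1t\int_0^t\abs{k-h^2}=0 .
$$
So (\ref{eqn:growth}) gives $\limsup_{t\to\infty}\frac1t\log(E\abs\xi)\ge K_f+2\cdot10^{-5}h^2$. Finally, take $R(t)=\exp(-t^2-C\int_0^tk)$. Then (\ref{eqn:growth}) also gives $\log(E\abs\xi/R)\ge t^2-O(t)$. Neither $k$ nor $R$ depends on $\sigma^\ast$, which completes the proof.
\end{proof}

\section{Conclusions}
For two-layer networks of identical QUAD nodes driven by one Brownian motion, the inequality $\kappa+\Gamma(\alpha,\beta)<0$ describes the largest open set of these parameters that guarantees synchronization. The eigenratio $\sqrt2$ implicit in (\ref{eqn:RS}) can thus be raised to $3+2\sqrt2$, and no further. For networks coupled only through noise, our answer is not sharp. The largest eigenratio below which strong noise synchronizes all time-varying QUAD nodes, on all connected layers, lies between $3+2\sqrt2$ and $60$. Its exact value remains open, as does the threshold for nodes of a fixed dimension.

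\appendix
\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:extension}}
Let $\varepsilon=(K'-K)/5$.

{\bf Thickening the sectors.} By (\ref{eqn:pairs}) with $i=j$, the symmetric part of the Jacobian of $g_i$ is at most $KI_2$ on $Q\setminus\{0\}$. By continuity and homogeneity, $g_i$ is QUAD$(K+\varepsilon)$ on a slightly wider convex sector $Q'$. For small $\theta>0$, define
$$
C_i=\{x:\operatorname{dist}(x,U_iQ)\le\theta\abs x\},\qquad f_1(x)=U_ig_i(U_i^Tx)\quad(x\in C_i).
$$
If $\theta$ is small, then $U_i^TC_i\subset Q'$. Since $K\ge0$, $f_1$ is then QUAD$(K+\varepsilon)$ on each $C_i$.

For $i\ne j$, consider the compact set of pairs $(x,y)\in C_i\times C_j$ with $\abs x+\abs y=1$. As $\theta\downarrow0$, it decreases to a set on which $x\ne y$ and (\ref{eqn:pairs}) holds. So for small $\theta$, $\abs{x-y}$ is bounded below on it and the QUAD$(K+\varepsilon)$ inequality holds on it. By homogeneity, the cones $C_i$ meet only at the origin, and $f_1$ is QUAD$(K+\varepsilon)$ and Lipschitz on their union. Let $\Lambda$ be its Lipschitz constant.

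{\bf Extension.} Choose $\tau>0$ with $\tau\Lambda^2\le2\varepsilon$. Expanding the square shows that $x\mapsto x+\tau f_1(x)$ has Lipschitz constant at most $1+\tau(K+2\varepsilon)$. Kirszbraun's theorem \cite{Kir} states that a Lipschitz map from a subset of $\R^n$ to $\R^n$ extends to $\R^n$ with the same constant. Let $\Phi$ be such an extension. Then $f_2(x)=(\Phi(x)-x)/\tau$ extends $f_1$, is globally Lipschitz and is QUAD$(K+2\varepsilon)$.

{\bf Smoothing.} We use a standard partition-of-unity argument, cf. \cite{GW}. The field $f_2$ is smooth on an open set $O$ containing the closed set $Y=\bigcup_i\{U_i\xi:\xi\in Q,\ \abs\xi\ge1\}$. Take a smooth, locally finite partition of unity $(\chi_l)_{l\ge1}$ with compact supports, each contained in $O$ or disjoint from $Y$. If the support lies in $O$, put $f^l=f_2$. Otherwise, let $f^l$ be a mollification of $f_2$ with
$$
\sup\vert f^l-f_2\vert\le\varepsilon2^{-l}/(1+\sup\abs{\nabla\chi_l}).
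$$
Mollification preserves Lipschitz and QUAD bounds. The field $f_3=\sum_l\chi_lf^l$ is smooth and equals $f_2$ on $Y$. Since $\sum_l\nabla\chi_l=0$, its Jacobian is
$$
Df_3=\sum_l\chi_lDf^l+\sum_l(f^l-f_2)\nabla\chi_l^T .
$$
So $f_3$ is globally Lipschitz and QUAD$(K+3\varepsilon)$. Also $\abs{f_3(0)}\le\varepsilon$. Finally, take a smooth $\chi$ supported in the open unit ball, with $\chi(0)=1$ and $\abs{\nabla\chi}\le2$. The field $f_0=f_3-\chi f_3(0)$ has the required properties. \qed

\subsection*{Proof of Lemma \ref{lem:planar}}
Put $\varepsilon_0=10^{-6}$, $\varepsilon_1=1/500$ and $\tau=\xi_2/\xi_1$. Let $\Omega(\tau)$ be smooth and nondecreasing, equal to $0$ for $\tau\le0.9$ and to a constant $\Omega_0$, chosen below, for $\tau\ge1$. On $Q$, define
$$
g(\xi)=A\begin{pmatrix}-\xi_1\\[2pt] \dfrac{\xi_1^2}{60(\xi_2+\varepsilon_0\xi_1)}\end{pmatrix}+\Omega(\tau)\begin{pmatrix}\xi_2\\-\xi_1\end{pmatrix}.
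$$
This map extends smoothly to a slightly wider sector, away from the origin. An angular cutoff then extends it to a homogeneous map on $\R^2$.

{\bf Properties of $g$.} The bounds on $\xi^Tg$ and $g_1$ are immediate. Put $\varrho=\xi_1/(\xi_2+\varepsilon_0\xi_1)$. For the first summand, the symmetric part of the Jacobian has diagonal entries $-A$ and $-A\varrho^2/60$, and its off-diagonal entry lies in $[0,A\varrho/60]$. It is therefore negative semidefinite. The second summand contributes
$$
-\xi_1\xi_1'(\tau-\tau')(\Omega(\tau)-\Omega(\tau'))\le0
$$
to $(\xi-\xi')^T(g(\xi)-g(\xi'))$ at interior points of $Q$. By continuity, $g$ is QUAD$(0)$ on $Q$. Since $g_1\ge-A\xi_1$ and $g_2\ge-\Omega_0\xi_2/0.9$, the solution of (\ref{eqn:planar}) stays in the interior of $Q$ by (\ref{eqn:positive}).

{\bf Computation of $\sL V$.} Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[1.1,\infty)$. Define the bounded function $\psi$ by $\psi(0)=0$ and
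$$
\psi'(\tau)=\chi(\tau)\,G(\tau)\,\frac{\tau+\varepsilon_0}{\tau+\varepsilon_1},\qquad G(\tau)=0.49\,(\tau+\varepsilon_1)^{2a}.
$$
Let $V=\log\xi_1+\psi(\tau)$. It\^o's formula gives
$$
dV=\left[h^2\mathcal A(\tau)+k\,\mathcal B(\tau)\right]dt-h(a+\tau\psi')\,db,
$$
where
\begin{align*}
\mathcal A&=-\tfrac12a^2+\tfrac12\tau^2\psi''-a\tau\psi',\\
\mathcal B&=-A(1-\tau\psi')+\frac{A\psi'}{60(\tau+\varepsilon_0)}+\Omega(\tau)\left[\tau-(1+\tau^2)\psi'\right].
\end{align*}
We claim that $\mathcal A+\mathcal B\ge3\cdot10^{-5}$ for all $\tau>0$, provided $\Omega_0$ is large.

{\bf Estimate for $\tau\ge1$.} On $[0.9,1.1]$ we have $\psi'\le0.492$ and $\tau/(1+\tau^2)\ge0.497$. Beyond $1.1$ we have $\psi'=0$. So the factor multiplying $\Omega$ is at least $0.005$ for all $\tau\ge0.9$. The other terms of $\mathcal A+\mathcal B$ are bounded independently of $\Omega_0$. A large $\Omega_0$ thus gives the claim for $\tau\ge1$. Moreover, the term containing $\Omega$ is nonnegative for all $\tau$.

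{\bf Estimate for $\tau\le1$.} With $x=\tau/(\tau+\varepsilon_1)$, differentiation gives
$$
\tfrac12\tau^2\psi''-a\tau\psi'=\tfrac12G(\varepsilon_1-\varepsilon_0)x^2-a\varepsilon_1x\psi'\ge G\left[(\tfrac12-a)\varepsilon_1x^2-\varepsilon_0\right].
$$
We also have $\mathcal B\ge-A+GA(1-x)/(60\varepsilon_1)$. Inserting the constants,
$$
\mathcal A+\mathcal B\ge-\tfrac12a^2-A+10^{-3}G\left[0.96x^2+1.25(1-x)-0.001\right].
$$
The bracket is at least $1.249-1.25^2/3.84>0.84$. Furthermore, $G\ge0.49\cdot500^{-2/59}>0.392$ and $a^2/2<1.44\cdot10^{-4}$. Hence $\mathcal A+\mathcal B>(3.29-1.44-1.5)\cdot10^{-4}$, which proves the claim.

With $C=\sup\abs{\mathcal A}$, the claim gives $\sL V\ge3\cdot10^{-5}k-C\abs{k-h^2}$. The martingale part of $V$ has a bounded integrand, and $\log\abs\xi\ge V-\sup\psi$. The lemma follows. \qed

\end{document}
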